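# Relaxation methods for pessimistic bilevel optimization under error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study five relaxations of the Karush–Kuhn–Tucker (KKT) reformulation of a smooth pessimistic bilevel program with a convex lower level. Benchouk, Jolaoso, Nachi and Zemkoho proved that limits of their stationary points are C- or M-stationary under two qualification conditions, which force the follower's response and its multiplier to be unique. We determine for which relaxations these conditions can be replaced by a local error bound. For the Lin–Fukushima relaxation, one error bound for the KKT system gives C-stationarity, even with inexactly solved subproblems. Under the lower-level constant rank condition, a primal error bound suffices, and the limit satisfies a condition stronger than C-stationarity. For the Kanzow–Schwartz relaxation, error bounds on certain branches give M-stationarity. Both results use a boundedness condition that is automatic when the follower's constraints include variable bounds. Counterexamples settle the remaining cases: a single error bound is not enough for the Kanzow–Schwartz relaxation, and branchwise bounds are not enough for the other three.

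## 1 Introduction

This paper is concerned with the pessimistic bilevel program
$$\min_{x\in X}\ \varphi_p(x):=\max_{y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in Y(x)}f(x,y),\tag{P}$$
where $X:=\{x\in\mathbb R^n\mid G(x)\le0\}$ and $Y(x):=\{y\in\mathbb R^m\mid g(x,y)\le 0\}$, and $g$ has $q$ components. Our standing assumptions are those of [1]:

- $F,G$ are of class $C^2$, and $f,g$ are of class $C^3$;
- for $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex;
- for $x\in X$, the set $S(x)$ is nonempty and $Y(x)$ has a Slater point.

Put $\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u$ and
$$\mathcal D(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ u^\top g(x,y)=0\}.$$
For $x\in X$, the value $\varphi_p(x)$ is the maximum of $F(x,y)$ over $\mathcal D(x)$. We denote the set of maximizers by $\mathcal S_p(x)$.

Extending [2], Benchouk, Jolaoso, Nachi and Zemkoho [1] relax $\mathcal D(x)$ by the schemes of Scholtes (S), Lin–Fukushima (LF), Kadrani–Dussault–Benchakroun (KDB), Steffensen–Ulbrich (SU) and Kanzow–Schwartz (KS). Their main theorem shows that limits of stationary points are C- or M-stationary under two conditions $(A_1)$, $(A_2)$ taken from [6]. These conditions make $\mathcal D(x)$ a singleton near the limit (Proposition 2.1(a)), so that (P) locally coincides with the optimistic problem.

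For mathematical programs with complementarity constraints (MPCCs), convergence is known under MPCC-MFCQ for S and LF, and under MPCC-CPLD for the other three schemes [11]. See [15] for sequential qualification conditions and [12] for inexact subproblems. For (P), Cao, Zeng, Zeng and Zhang [3] obtain C-stationary limits for a different, smoothing method. They assume a lower-level feasible set independent of $x$, concavity of $F(x,\cdot)$, the lower-level linear independence condition (LICQ), and an error bound uniform in $x$. Yang, Jiang and Yue [18] prove conservative-field stationarity for a penalty iteration and Clarke stationarity for a randomized one, again for a fixed feasible set.

We ask whether a local error bound can replace $(A_1)$ and $(A_2)$. Such a bound allows responses that are nonunique or discontinuous, as well as nonunique multipliers. The answer depends on the relaxation:

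| Hypothesis | LF | KS | S, KDB, SU |
|---|---|---|---|
| one error bound | C-stationary limits | fails | fails |
| branchwise error bounds | C-stationary limits | M-stationary limits | fails |

We thus strengthen the theorem of [1] for LF and KS, and prove that the same strengthening is false for the other three schemes. In particular, S and LF, which have identical guarantees in [1, 11], behave differently under error bounds.

Section 2 introduces the stationarity concepts and the error bounds, and Section 3 the relaxations. Section 4 contains the convergence results and Section 5 the counterexamples. The longer proofs are in the appendices.

## 2 Preliminaries

Write $z=(x,y,u)$ and fix $\bar z\in\operatorname{gph}\mathcal D$ with $\bar x\in X$. Functions without arguments are evaluated at $\bar z$. Let
$$\eta:=\{i\mid \bar u_i=0>g_i\},\qquad\theta:=\{i\mid \bar u_i=0=g_i\},\qquad\nu:=\{i\mid \bar u_i>0=g_i\}.$$
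For $(\beta,\gamma)\in\mathbb R^{m+q}$ we use the abbreviations
$$\rho:=\nabla_yg\,\beta,\qquad v(\beta,\gamma):=\nabla_x\mathcal L^\top\beta+\nabla_xg^\top\gamma .$$

As in [1], the point $\bar x$ is *C-stationary* if there are $(\bar y,\bar u)\in\mathcal S_p(\bar x)$ and $(\alpha,\beta,\gamma)$ with
$$\nabla_xF+\nabla G^\top\alpha+\nabla_x\mathcal L^\top\beta+\nabla_xg^\top\gamma=0,\tag{2.1}$$
$$\nabla_yF+\nabla_y\mathcal L^\top\beta+\nabla_yg^\top\gamma=0,\tag{2.2}$$
$$\alpha\ge0,\qquad\alpha^\top G=0,\tag{2.3}$$
$$\rho_\nu=0,\qquad\gamma_\eta=0,\qquad\rho_i\gamma_i\ge0\quad(i\in\theta).\tag{2.4}$$
It is *M-stationary* if, in addition,
$$(\rho_i<0\text{ and }\gamma_i<0)\quad\text{or}\quad\rho_i\gamma_i=0\qquad(i\in\theta).\tag{2.5}$$
It is *upper-level regular* if (2.3) and $\nabla G^\top\alpha=0$ imply $\alpha=0$.

Let $\Lambda$ be the set of pairs $(\beta,\gamma)$ satisfying (2.4) and $\nabla_y\mathcal L^\top\beta+\nabla_yg^\top\gamma=0$. The conditions used in [1] are:

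- $(A_1)$: the only element of $\Lambda$ with $v(\beta,\gamma)=0$ is zero;
- $(A_2)$: $v$ vanishes on $\Lambda$.

They also appear there in M-versions. By part (a) of the next lemma, the two versions coincide.

Define the subspaces
$$\mathcal B:=\{\beta\mid\nabla_y\mathcal L\,\beta=0,\ \rho_\nu=0\},\qquad\Gamma:=\{\gamma\mid\nabla_yg^\top\gamma=0,\ \gamma_\eta=0\}.$$
Our boundedness condition is
$$\beta\in\mathcal B,\quad\nabla_yg\,\beta\le0\quad\Longrightarrow\quad\beta=0.\tag{B}$$
All $q$ constraints enter (B), including the inactive ones. Hence (B) holds whenever the constraints include lower and upper bounds on each $y_j$, even redundant ones.

**Lemma 2.1.**

(a) $\Lambda=\{(\beta,\gamma)\in\mathcal B\times\Gamma\mid\rho_i\gamma_i=0\text{ for all }i\}$.

(b) If (B) holds and $0\ne(\beta,\gamma)\in\Lambda$, then $(\rho,\gamma)$ has both a positive and a negative entry.

*Proof.* (a) For $(\beta,\gamma)\in\Lambda$ we have $\beta^\top\nabla_y\mathcal L\,\beta+\sum_i\rho_i\gamma_i=0$. The matrix $\nabla_y\mathcal L$ is symmetric positive semidefinite and each product is nonnegative. So the products vanish and $\nabla_y\mathcal L\,\beta=0$, whence $\nabla_yg^\top\gamma=0$. The reverse inclusion is clear.

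(b) Suppose $(\rho,\gamma)\le0$. Then $\beta=0$ by (B). A Slater point $y^0$ satisfies $\nabla_yg_i(y^0-\bar y)<0$ for $i\notin\eta$, so $\gamma\in\Gamma$ and $\gamma\le0$ force $\gamma=0$. Since $\Lambda=-\Lambda$, the case $(\rho,\gamma)\ge0$ is also excluded. ∎

To state the error bounds, put
$$r(z):=\|\mathcal L(z)\|+\max_i|\min(u_i,-g_i(x,y))|.$$
Let $V:=v(\mathcal B\times\Gamma)$ and $N:=\{\nabla G^\top\alpha\mid\alpha\text{ satisfies (2.3)}\}$, and set
$$T:=\{d\in\mathbb R^n\mid\langle w,d\rangle\ge0\text{ for all }w\in V\cap N\}.$$
Let $\theta_0$ be the set of $i\in\theta$ such that $\rho_i\neq0$ for some $\beta\in\mathcal B$, or $\gamma_i\ne0$ for some $\gamma\in\Gamma$.

**Definition 2.1.** Each of the following conditions at $\bar z$ requires a constant $\kappa$ such that, for every $z$ near $\bar z$ with $x\in X$, some $\hat z\in\operatorname{gph}\mathcal D$ with $\hat x-x\in T$ has the stated property.

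- $(EB)$: $\|\hat z-z\|\le\kappa\, r(z)$.
- $(EB_0)$, the primal bound: $\|(\hat x,\hat y)-(x,y)\|\le\kappa\, r(z)$.
- $(EB_b)$, the branchwise bound: for any prescribed partition $\theta_0=I\cup J$, one can achieve $g_I(\hat x,\hat y)=0$, $\hat u_J=0$ and
$$\|\hat z-z\|\le\kappa\big(r(z)+\|g_I(x,y)\|+\|u_J\|\big).$$

A bound is called *uniform* if it holds with $\hat x=x$.

We have $(EB_b)\Rightarrow(EB)\Rightarrow(EB_0)$, and the first two agree if $\theta_0=\emptyset$. If $G(\bar x)<0$ or $(A_2)$ holds, then $T=\mathbb R^n$. In that case $(EB)$ is the ordinary local error bound, or metric subregularity, of the KKT system, required only for $x\in X$.

The lower-level *constant rank condition* (CRCQ) means that $\nabla_yg_I(x,y)$ has constant rank near $(\bar x,\bar y)$ for every $I\subset\theta\cup\nu$. The following sufficient conditions are proved in Appendix A.

**Proposition 2.1.**

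(a) If $(A_1)$ and $(A_2)$ hold at $\bar z$, then (B) and the uniform bound $(EB_b)$ hold. Moreover, $\mathcal D(x)$ is a singleton for all $x\in X$ near $\bar x$.

(b) Suppose that CRCQ holds and that, for $(x,y)$ near $(\bar x,\bar y)$ with $x\in X$ and $y\in Y(x)$,
$$d(y,S(x))\le\kappa\, d\big(0,\nabla_yf(x,y)+N_{Y(x)}(y)\big).\tag{2.6}$$
Then $(EB_0)$ holds uniformly. Under LICQ, so does $(EB)$. Condition (2.6) follows from the quadratic growth condition
$$d(y,S(x))^2\le\kappa\Big(f(x,y)-\min_{Y(x)}f(x,\cdot)\Big).\tag{2.7}$$

(c) Let $f(x,y)=f_0(x,Ay)+c^\top y$ and $g(x,y)=By-b(x)$, where $f_0(x,\cdot)$ has a positive definite Hessian and $Y(\bar x)$ is bounded. Then (B), CRCQ and (2.7) hold, whatever the ranks of $A$ and $B$.

The uniqueness in (a) is an instance of a phenomenon found by Dontchev and Rockafellar [7]. For a fixed feasible set, (2.6) is the error bound assumed in [3]. Nonuniform bounds also cover discontinuous responses. For example, if $\mathcal L$ and $g$ are affine and $G(\bar x)<0$, then $(EB_b)$ follows from Hoffman's bound [10] applied to each branch. This includes $f=xy$ on $Y=[0,1]$.

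## 3 Relaxation schemes and approximate stationarity

Write $a_i:=u_i$ and $b_i:=-g_i(x,y)$. For $t>0$, the relaxed problem is
$$\min_{x\in X}\ \psi^t_{\mathcal R}(x):=\max_{(y,u)\in\mathcal D^t_{\mathcal R}(x)}F(x,y),$$
where $\mathcal D^t_{\mathcal R}(x):=\{(y,u)\mid\mathcal L(x,y,u)=0,\ \phi^t_{\mathcal R}(a_i,b_i)\le0\text{ for all }i\}$ and $\phi^t_{\mathcal R}$ is as follows.

| $\mathcal R$ | components of $\phi^t_{\mathcal R}(a,b)$ |
|---|---|
| S | $-a,\quad -b,\quad ab-t$ |
| LF | $ab-t^2,\quad t^2-(a+t)(b+t)$ |
| KDB | $-a-t,\quad -b-t,\quad (a-t)(b-t)$ |
| SU | $-a,\quad -b,\quad a+b-t\,\vartheta((a-b)/t)$ |
| KS | $-a,\quad -b,\quad \varphi(a-t,b-t)$ |

Here $\vartheta$ is a regularization function as in [16]. It is convex and $C^2$, equals $|s|$ for $|s|\ge1$, and exceeds $|s|$ for $|s|<1$. Further, $\varphi(a,b)=ab$ if $a+b\ge0$, and $\varphi(a,b)=-(a^2+b^2)/2$ otherwise. The set of inner maximizers is denoted by $\mathcal S^t_{\mathcal R}(x)$. For LF and KS we have $\mathcal D(x)\subset\mathcal D^t_{\mathcal R}(x)$, so $\psi^t_{\mathcal R}\ge\varphi_p$ on $X$.

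**Definition 3.1.** Let $x\in X$ and $\varepsilon,\sigma\ge0$. A pair $(\beta,\gamma)$ is *$\varepsilon$-admissible* at $z$ if $\|\mathcal L(z)\|\le\varepsilon$ and there are $\lambda_{ij}\ge0$ such that, for each $i$,
$$\phi_j\le\varepsilon,\quad|\lambda_{ij}\phi_j|\le\varepsilon,\quad\gamma_i=\sum_j\lambda_{ij}\partial_b\phi_j,\quad\Big|\nabla_yg_i(x,y)\beta-\sum_j\lambda_{ij}\partial_a\phi_j\Big|\le\varepsilon .$$
The $\phi_j$ are the components of $\phi^t_{\mathcal R}$, evaluated at $(a_i,b_i)$.

The point $z$ is *$(\varepsilon,\sigma)$-stationary* if there are such a pair and $\alpha\ge0$ with $|\alpha^\top G(x)|\le\sigma$ for which the left-hand sides of (2.1) and (2.2), evaluated at $z$, have norm at most $\sigma$.

A stationary point in the sense of [1] corresponds to $\varepsilon=\sigma=0$ and $(y,u)\in\mathcal S^t_{\mathcal R}(x)$, up to the sign of $\beta$ (see [1, Appendix B]). We call such a point *exactly stationary*.

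The next lemma contains the properties of LF that we need. It is proved in Appendix B. We write $s^\pm:=\max(\pm s,0)$.

**Lemma 3.1.** Let $\mathcal R=\mathrm{LF}$, $t_k\downarrow0$ and $\varepsilon_k=o(t_k^2)$. Let $(\beta^k,\gamma^k)$ be $\varepsilon_k$-admissible at $z^k$ for $t=t_k$. Then $r(z^k)=O(t_k)$.

Suppose also that $z^k\to\bar z$, $M_k\ge1$ and $(\beta^k,\gamma^k)/M_k\to(\beta,\gamma)$. Put $\rho^k:=\nabla_yg(x^k,y^k)\beta^k$. Then:

(a) $(\beta,\gamma)$ satisfies (2.4);

(b) if $\gamma_i\ne0$, then $\gamma_i\rho^k_i>0$ for large $k$;

(c) if $\rho_i\ne0=\gamma_i$, then $b_i^k/t_k\to\infty$ and $\rho_ia_i^k/t_k\to\rho_i^-$;

(d) if $\gamma_i\ne0=\rho_i$, then $a_i^k/t_k\to\infty$ and $\gamma_ib_i^k/t_k\to\gamma_i^-$.

## 4 Method and convergence analysis

The method chooses $t_k\downarrow0$ and computes a stationary point of the relaxed problem for each $t=t_k$. We first recall the result to be improved. Here $e(A,B):=\sup_{a\in A}d(a,B)$.

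**Theorem 4.1** ([1, Theorem 4.4]). Let $z^k$ be exactly stationary for $t=t_k$, and let $x^k\to\bar x$. Suppose that $\bar x$ is upper-level regular, $\mathcal S_p(\bar x)$ is nonempty and compact, and
$$e\big(\mathcal S^{t_k}_{\mathcal R}(x^k),\mathcal S_p(\bar x)\big)\to0.\tag{4.1}$$
If $(A_1)$ and $(A_2)$ hold on $\{\bar x\}\times\mathcal S_p(\bar x)$, then $\bar x$ is C-stationary for S, LF and SU, and M-stationary for KDB and KS.

Our main result is the following. Its proof is in Appendix C.

**Theorem 4.2.** Let $t_k\downarrow0$ and $\sigma_k\to0$, and let $z^k$ be $(\varepsilon_k,\sigma_k)$-stationary for $t=t_k$, with multipliers $(\alpha^k,\beta^k,\gamma^k)$. Suppose that $x^k\to\bar x$, that $\bar x$ is upper-level regular, that $(y^k)$ is bounded, and that
$$\liminf_{k\to\infty}F(x^k,y^k)\ge\varphi_p(\bar x).\tag{4.2}$$
Assume (B) on $Z:=\{\bar x\}\times\mathcal S_p(\bar x)$, and one of the following.

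(a) $\mathcal R=\mathrm{LF}$, $\varepsilon_k=o(t_k^2)$, and each point of $Z$ satisfies either $(EB)$, or $(EB_0)$ together with CRCQ.

(b) $\mathcal R=\mathrm{KS}$, $\varepsilon_k=0$, and each point of $Z$ satisfies $(EB_b)$.

Then the sequence $(z^k,\alpha^k,\beta^k,\gamma^k)$ is bounded. Every accumulation point $(\bar z,\alpha,\beta,\gamma)$ has $\bar z\in Z$ and satisfies (2.1)–(2.4), and also (2.5) in case (b). Thus $\bar x$ is C-stationary in case (a) and M-stationary in case (b).

In case (a), if CRCQ holds at $\bar z$, then moreover
$$\text{no }\xi\in\Gamma\setminus\{0\}\text{ satisfies }\ \xi_i\gamma_i>0\ \text{ for all }i\text{ with }\xi_i\ne0.\tag{4.3}$$

**Remark 4.1.** By Proposition 2.1(a), Theorem 4.2 contains the LF and KS cases of Theorem 4.1, because (4.1) and compactness give (4.2) and the boundedness of $(y^k)$.

Condition (4.2) also holds if $F(x^k,y^k)\ge\psi^{t_k}_{\mathcal R}(x^k)-o(1)$ and $\varphi_p$ is lower semicontinuous at $\bar x$ relative to $X$. The semicontinuity is automatic when $(EB_0)$ holds uniformly at some $\bar z\in Z$: apply the bound to $(x,\bar y,\bar u)$. In particular, for the followers in Proposition 2.1(c), LF needs none of (4.1), $(A_1)$ and $(A_2)$.

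Condition (4.3) removes artificial stationary points caused by nonunique lower-level multipliers, a difficulty pointed out by Dempe and Dutta [5].

**Example 4.1.** Let $X=[-1,1]$, $f=y$, $g=(x-y,-x-y)$ and $F=y+2x$. Then $\varphi_p(x)=|x|+2x$ is strictly increasing. At $\bar x=0$, equations (2.1) and (2.2) force $\gamma=(-\frac12,\frac32)$. With $\bar u=(\frac12,\frac12)$ we have $\theta=\emptyset$, so $0$ is C- and M-stationary. However, $\xi=(-1,1)$ violates (4.3) for every $\bar u$. Since (B), CRCQ and (2.7) hold, no LF sequence as in Theorem 4.2 converges to $0$.

The relaxations in Theorem 4.2 cannot be exchanged for the other ones.

**Theorem 4.3.** For each $\mathcal R\in\{\mathrm S,\mathrm{KDB},\mathrm{SU}\}$ there are a problem with $C^\infty$ data and exactly stationary points with $t_k\downarrow0$ and $x^k\to\bar x\in\operatorname{int}X$ such that:

- all assumptions of Theorem 4.1 except $(A_1)$ hold;
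- (B), CRCQ and the uniform bound $(EB_b)$ hold on $Z$;
- $\varphi_p$ is linear and nonconstant, and $\bar x$ is not C-stationary.

The same is true for $\mathcal R=\mathrm{KS}$ with $(EB)$ in place of $(EB_b)$.

This is proved by Examples 5.1–5.4.

When the inner problem has several maximizers, a local minimizer of $\psi^t_{\mathrm{LF}}$ need not be exactly stationary. Uniform error bounds cover this case too, without the lower bound on the radii of local minimality used in [1, Theorem 4.2].

**Corollary 4.1.** Let $\bar x$ be upper-level regular and $Y(\bar x)$ bounded. Suppose that (B) and the error bound hypothesis of Theorem 4.2(a) hold on $Z$, with uniform bounds. Let $x^k\to\bar x$ be local minimizers of $\psi^{t_k}_{\mathrm{LF}}$ on $X$, where $t_k\downarrow0$.

Then there are $\alpha$ satisfying (2.3) and at most $n+1$ points of $Z$, each with a pair $(\beta,\gamma)$ satisfying (2.2) and (2.4), such that a convex combination of the corresponding left-hand sides of (2.1) vanishes.

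*Proof.* For small $t$ and $x\in X$ near $\bar x$, the sets $\mathcal D^t_{\mathrm{LF}}(x)$ lie in the interior of a fixed closed ball. Indeed, their points satisfy $g_i\le t$, so by convexity an unbounded sequence of $y$-components would give a recession direction of $Y(\bar x)$. The $u$-components are then bounded as in Step 1 of Appendix C. By Remark 4.1, inner maximizers at $x^k$ accumulate only in $\mathcal S_p(\bar x)$.

As the error bounds are uniform, Lemma C.2 shows that $0$-admissible pairs at these maximizers are bounded whenever $\nabla_y\mathcal L(z^k)^\top\beta^k+\nabla_yg(x^k,y^k)^\top\gamma^k$ is bounded. Hence the inner KKT pairs are uniformly bounded.

The inner problem also satisfies the Mangasarian–Fromovitz condition (MFCQ) at every maximizer for large $k$. Otherwise there would be nonzero singular multipliers. These have $\gamma\ne0$, since the two LF constraints are never active together and an active one has $\partial_b\phi_j\ne0$. Scaling them would give an unbounded sequence of admissible pairs.

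By [9, Theorem 5.3], if the feasible sets of a parametric program are locally uniformly compact and MFCQ holds at all solutions, then its value function is locally Lipschitz. Its Clarke subdifferential then lies in the convex hull of the parameter gradients of the Lagrangian at solutions and their multipliers. Apply this to the inner problem restricted to the ball. Local minimality, upper-level regularity and Carathéodory's theorem give the asserted relation at $x^k$, with $n+1$ inner maximizers. The $\alpha^k$ are bounded by upper-level regularity, and we pass to the limit using Lemma 3.1(a). ∎

## 5 Counterexamples

In all examples $\bar x=0$ and $t>0$ is small. In Examples 5.1–5.4 we take $X=[-\frac12,\frac12]^n$ and $\alpha=0$.

**Example 5.1 (KS).** Let
$$F=x,\qquad f=\tfrac12(y_1+y_2-4x^2)^2+x^2y_1,\qquad g=(-y_1,-y_2).$$
Then $S(x)=\{(0,4x^2)\}$ and $Z=\{0\}$. Put $s:=y_1+y_2-4x^2$. For $y\ge0$ we have $y_1\le4x^2+|s|$, and therefore $y_1^2\le8x^2y_1+s^2\le8f$. Also $|y_2-4x^2|\le|s|+y_1$. So (2.7) holds, and with LICQ it gives the uniform bound $(EB)$. Condition (B) holds since $\mathcal B=\mathbb R(1,-1)$.

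At $\bar z=0$, both $\nabla_x\mathcal L$ and $\nabla_xg$ vanish. Hence $(A_2)$ holds and (2.1) cannot be satisfied. Nevertheless,
$$x=\sqrt t,\quad y=(2t,2t),\quad u=(t,0),\quad\beta=\tfrac1{2\sqrt t}(-1,1),\quad\gamma=0$$
is exactly stationary. Indeed, $a_1=t<b_1$ allows any $\rho_1\ge0$, and $a_2=0$ allows any $\rho_2\le0$. All points of $\mathcal D^t_{\mathrm{KS}}(\sqrt t)$ are $O(t)$, which gives (4.1).

**Example 5.2 (KDB).** Let
$$F=-x,\qquad f=y,\qquad g=(-y,-(1+x)y).$$
Then $\mathcal D(x)=\{(0,u)\mid u\ge0,\ u_1+(1+x)u_2=1\}$, and CRCQ holds. At each point of $Z$ some $\bar u_i$ is positive. So $\mathcal B=\{0\}$, and $|y|=O(r(z))$ nearby. To obtain the uniform bound $(EB_b)$, set $\hat y=0$, replace the other multiplier by its positive part or by $0$ as the branch requires, and solve $\mathcal L=0$ for $\hat u_i$.

Since $\nabla_xg=0$ on $Z$, condition $(A_2)$ holds. As (2.4) forces $\beta=0$, equation (2.1) fails. But
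$$x=0,\quad y=t,\quad u=(1,0),\quad\beta=0,\quad\gamma=(1/t,-1/t)$$
is exactly stationary: both product constraints are active, with gradients $(0,1-t)$ and $(0,-t)$ in $(a,b)$. On $\mathcal D^t_{\mathrm{KDB}}(0)$ we have $|y|\le t$, $u_i\ge-t$ and $u_1+u_2=1$, so (4.1) holds.

**Example 5.3 (SU).** Let
$$F=x_2-y_2^2,\qquad f=\tfrac12y_1^2,\qquad g=\big(-y_1-x_1^2(1-x_2y_2),\ y_2-1,\ -y_2-1\big).$$
Then $S(x)=\{0\}\times[-1,1]$, $Z=\{0\}$ and $\mathcal L=(y_1-u_1,\ x_1^2x_2u_1+u_2-u_3)$. LICQ, (2.7) and (B) hold, and $\theta_0=\emptyset$. At $\bar z=0$, both $\nabla_x\mathcal L$ and $\nabla_xg$ vanish, so $(A_2)$ holds and (2.1) fails.

As $\vartheta(0)>0$, we can choose $s\in(0,t)$ such that $(a_1,b_1)=(s,s+s^2)$ satisfies the SU constraints strictly. Then
$$x=(s,0),\quad y=(s,0),\quad u=(s,0,0),\quad\beta=(0,-s^{-3}),\quad\gamma=0$$
is exactly stationary. Here $\nabla_yg_1(x,y)\beta=0$. For $i=2,3$, both $-a_i\le0$ and $2a_i\le0$ are active, so either sign of $\nabla_yg_i\beta$ is allowed. Every inner maximizer has $y_2=u_2=u_3=0$ and $0\le y_1=u_1\le t$, which gives (4.1).

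**Example 5.4 (S).** Let $\chi$ be smooth, even, convex, constant near $0$, and equal to $|s|$ for $|s|\ge\frac12$. For $y\in\mathbb R^4$ put $\ell:=-y_1+y_2+y_3$ and $R:=(\ell^2+y_4^2)^{1/2}$. Let
$$f=\tfrac12(y_1-x)^2+\tfrac12(y_2-x)^2+\tfrac12y_3^2+\chi(R)-y_4,$$
$$g=(-y_1,-y_2,-y_3,\ 1-y_4,\ y_4-10^8),\qquad F=y_3+\tfrac{x}{10}-(y_4-100)^2.$$

*The hypotheses hold.* On the feasible set, $\chi(R)-y_4\ge0$, with equality exactly when $\ell=0$. Thus $S(x)=\{(x^+,x^+,0)\}\times[1,10^8]$, condition (2.7) holds globally with $\kappa=2$, and $\varphi_p(x)=x/10$. The set $Z$ consists of the point with $\bar y=(0,0,0,100)$ and $\bar u=0$. There LICQ holds, and
$$\nabla_y\mathcal L=\operatorname{diag}\big(I_3+pp^\top/100,\ 0\big),\qquad p:=(-1,1,1).$$
So $\mathcal B=\mathbb R(0,0,0,1)$, which gives (B), $(A_2)$ and $\theta_0=\emptyset$.

*The origin is not C-stationary.* Let $\beta':=(\beta_1,\beta_2,\beta_3)$. Conditions (2.2) and (2.4) give
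$$\beta_i\big(\delta_{i3}+\beta_i+p_i\,p^\top\beta'/100\big)\le0,\qquad i=1,2,3.$$
Summing yields $\|\beta'\|\le1$, and then $|\beta_1|,|\beta_2|\le\sqrt3/100$. This contradicts (2.1), which reads $\beta_1+\beta_2=1/10$.

*There are exactly stationary points tending to the origin.* Let $\tau:=\sqrt t$, and maximize $F$ over
$$\{z\mid|x|\le4\tau,\ (y,u)\in\mathcal D^t_{\mathrm S}(x)\}.$$
On this set,
$$u_1=y_1-x-\ell/R,\quad u_2=y_2-x+\ell/R,\quad u_3=y_3+\ell/R,\quad u_5-u_4=1-y_4/R.$$
Weak duality and (2.7) give $d(y,S(x))^2\le10t$. These relations and $a_ib_i\le t$ show that the set is compact. It contains the point $x=0$, $y=(\tau,0,\tau,100)$, $u=(\tau,0,\tau,0,0)$, where $F=\tau$. Hence all maximizers tend to $\bar z$ as $t\downarrow0$.

At a maximizer we therefore have $R\le102$ and
$$\frac{\ell^2}{2R^2}\le1-\frac{y_4}R\le u_5\le\frac t{10^8-102},$$
so $|\ell/R|\le|\ell|\le\tau/50$. Suppose that $|x|=4\tau$. Then $\max(y_1,u_1)\ge3\tau$, and so
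$$y_1-(x+\ell/R)^+=\min(y_1,u_1)\le\tau/3,\qquad y_2\ge(x-\ell/R)^+.$$
It follows that $y_3=\ell+y_1-y_2\le(\frac3{50}+\frac13)\tau$. This gives $F<\tau$, a contradiction. Thus $|x|<4\tau$.

Now apply the Fritz John conditions at a maximizer, with $\rho=\nabla_yg\,\beta$. If the multiplier of $a_ib_i\le t$ is positive, then $\rho_i\gamma_i>0$. Otherwise $\rho_i,\gamma_i\le0$. If the objective multiplier were zero, we would have
$$\beta^\top\nabla_y\mathcal L(z)\beta+\sum_i\rho_i\gamma_i=0,\qquad\nabla_y\mathcal L(z)\succeq\operatorname{diag}(1,1,1,0).$$
The product multipliers and $\beta'$ would vanish. Then $\rho\le0$ would give $\beta_4=0$, and LICQ would give $\gamma=0$. All multipliers would be zero, which is impossible. So the maximizer is exactly stationary. Every inner maximizer at this $x$ is also a joint maximizer, so (4.1) holds.

Finally, neither (B) nor the restriction $\hat x-x\in T$ can be omitted from Theorem 4.2(a).

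**Example 5.5 (LF).**

(i) Let $X=[-1,1]$, $f=0$, $g=y^4/4-xy-1$ and $F=x-y^2$. Then $Z=\{0\}$ and $(EB)$ holds uniformly, while (B) and (2.1) fail. The point $z=(0,0,t^2/2)$ is exactly stationary, with $\beta=2/t^2$ and $\gamma=0$.

(ii) Let $G=x_1-x_2^2$, $f=x_1y$, $g=(-y,y-1)$ and $F=x_2-(y-\frac12)^2$. At the only point of $Z$, condition (B) and the ordinary error bound hold (take $\hat x_1=0$ and $\hat u=0$), but (2.1) fails. Choose
$$y=\tfrac12,\quad u_1=2t^2,\quad u_2=-t+\frac{t^2}{t+1/2},\quad x_1=u_1-u_2,\quad x_2=\sqrt{x_1},\quad\alpha=-\beta=\frac1{2x_2}.$$
There is a $0$-admissible pair $(\beta,\gamma)$ with $\gamma=O(t^2|\beta|)=O(t^{3/2})$. So these inner maximizers are $(0,O(t^{3/2}))$-stationary, and they satisfy (4.2).

## Appendix A. Proof of Proposition 2.1

(a) Conditions $(A_1)$ and $(A_2)$ give $\Lambda=\{0\}$. By Lemma 2.1, $\mathcal B$ and $\Gamma$ are trivial, so (B) holds and $\theta_0=\emptyset$.

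Consider the map $\Phi(z):=(x,\mathcal L(z),\min(u,-g(x,y)))$. In any matrix of its Clarke Jacobian at $\bar z$, the last $q$ rows have the form $c_i\nabla u_i-(1-c_i)\nabla g_i$, with $c_i\in[0,1]$, $c_\eta=1$ and $c_\nu=0$. Let $(\zeta,\beta,-s)$ be a left null vector, and put $\gamma_i:=(1-c_i)s_i$. Then $\rho_i=c_is_i$ and $(\beta,\gamma)\in\Lambda$. Hence $\beta=0$, $s=\rho+\gamma=0$ and $\zeta=0$.

All these matrices are thus nonsingular, so $\Phi$ has a Lipschitz local inverse [4, Theorem 7.1.1]. The point $\hat z:=\Phi^{-1}(x,0,0)$ gives the uniform bound. Moreover, $(\hat y,\hat u)$ is isolated in $\mathcal D(x)$. For $x\in X$ this set is convex, so it is a singleton.

(b) We use a proximal step, as in [8], and a theorem of Ralph and Dempe [14, Theorem 2]. It states that a local solution of a $C^2$ parametric program extends to a locally unique, locally Lipschitz function of the parameter if MFCQ, CRCQ and the strong second-order sufficient condition for all multipliers hold there.

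The theorem applies at $(x,c,w)=(\bar x,\bar y,0)$ to
$$\min_{y'}\ f(x,y')+\tfrac12\|y'-c\|^2\quad\text{subject to}\quad g(x,y')\le w.$$
Denote the solution by $P(x,c,w)$. For $x\in X$ this problem is strongly convex.

Given $z$ near $\bar z$ with $x\in X$, let $r=r(z)$. If $u_i>r$, put $u_i':=u_i$ and $w_i:=g_i(x,y)$. Otherwise put $u'_i:=0$ and $w_i:=r$. With $c:=y+\mathcal L(x,y,u')$, the pair $(y,u')$ satisfies the KKT conditions of the problem above. Hence $y=P(x,c,w)$, and $\|c-y\|+\|w\|=O(r)$.

Therefore $\tilde y:=P(x,y,0)$ satisfies $\|\tilde y-y\|=O(r)$. Since $y-\tilde y\in\nabla_yf(x,\tilde y)+N_{Y(x)}(\tilde y)$, condition (2.6) yields $\hat y\in S(x)$ with $\|\hat y-y\|=O(r)$. A multiplier $\hat u$ exists by Slater's condition. This proves $(EB_0)$.

We also have $\hat u_\eta=0$, $u_\eta=O(r)$ and $\nabla_yg(x,\hat y)^\top(\hat u-u)=-\mathcal L(x,\hat y,u)=O(r)$. Under LICQ this gives $\hat u-u=O(r)$.

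Finally, assume (2.7). Let $\hat y$ be the projection of $y$ onto $S(x)$, and let $\zeta\in\nabla_yf(x,y)+N_{Y(x)}(y)$. By convexity, $\|y-\hat y\|^2\le\kappa\langle\zeta,y-\hat y\rangle$, which implies (2.6).

(c) CRCQ is clear, and (B) holds because $B\beta\le0$ implies $\beta=0$. The argument for (2.7) goes back to Luo and Tseng [13]. The sets $Y(x)$ are uniformly bounded near $\bar x$. For $y\in Y(x)$ and $\hat y\in S(x)$, let $\Delta:=f(x,y)-f(x,\hat y)$. Strong convexity of $f_0(x,\cdot)$ on bounded sets gives $\|A(y-\hat y)\|=O(\sqrt\Delta)$, and hence $|c^\top(y-\hat y)|=O(\sqrt\Delta)$. The system
$$By'\le b(x),\qquad Ay'=A\hat y,\qquad c^\top y'=c^\top\hat y$$
has a fixed matrix, and its solutions lie in $S(x)$. Hoffman's bound [10] yields $d(y,S(x))=O(\sqrt\Delta)$. ∎

## Appendix B. Proof of Lemma 3.1

Fix $i$, and omit the indices of $a,b,t,\varepsilon$. Put $a':=a+t$, $b':=b+t$ and $\delta:=\varepsilon/t^2$, and take $k$ so large that $\delta\le\frac14$. Admissibility gives $\lambda,\mu\ge0$ with
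$$ab\le t^2+\varepsilon,\qquad a'b'\ge t^2-\varepsilon,\qquad\lambda|ab-t^2|\le\varepsilon,\qquad\mu|a'b'-t^2|\le\varepsilon,$$
$$\gamma_i^k=\lambda a-\mu a',\qquad|\rho_i^k-\lambda b+\mu b'|\le\varepsilon .$$
If $a',b'<0$, then $ab=a'b'-t(a'+b')+t^2>2t^2-\varepsilon$, which is impossible. So $a',b'>0$ and $-t<\min(a,b)\le2t$. This proves $r(z^k)=O(t_k)$.

Now let $z^k\to\bar z$. We claim that there are $a^*,b^*>0$ and $\omega\in\mathbb R$ with
$$\gamma_i^k=(\omega+o(1))\,a^*,\qquad\rho_i^k=(\omega+o(1))\,b^*,\qquad|\omega|\,|a^*b^*-t^2|\le\varepsilon,\tag{B.1}$$
where $(\omega,a^*,b^*)$ is either $(\lambda,a,b)$ or $(-\mu,a',b')$.

*Case $ab\ge t^2/2$.* If $a,b<0$, then both are less than $-t/2$, so $a'b'<t^2/4$, which is impossible. Thus $a,b>0$. From $a'b'-t^2\ge a'b$ we get $\mu a'\le\varepsilon/b\le2\delta a$. In the same way $\mu b'\le2\delta b$. Also $\varepsilon\le2\delta ab$. So (B.1) holds with $(\lambda,a,b)$.

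*Case $ab<t^2/2$.* Here $\lambda\le2\delta$. We show that $\lambda|a|\le2\delta a'$. If $a\ge-t/2$, this follows from $|a|\le a'$. If $a<-t/2$, then $b>0$ and $t^2-ab\ge|a|b'$, so $\lambda|a|\le\varepsilon/b'\le2\delta a'$. In the same way $\lambda|b|\le2\delta b'$. Also $\varepsilon\le2\delta a'b'$. So (B.1) holds with $(-\mu,a',b')$.

By (B.1), $\rho_i^k\gamma_i^k\ge-o(1)$ and $a^*\rho_i^k-b^*\gamma_i^k\to0$. Dividing by $M_k^2$ and $M_k$ respectively, we obtain $\rho_i\gamma_i\ge0$ and $\bar u_i\rho_i+g_i\gamma_i=0$. This is (a).

If $\gamma_i$ or $\rho_i$ is nonzero, then $\omega$ eventually has its sign and stays away from $0$. This gives (b), as well as $a^*b^*/t^2\to1$.

If $\rho_i\ne0=\gamma_i$, then moreover $a^*/b^*\to0$. Hence $a^*/t\to0$ and $b^*/t\to\infty$. Since $a=a^*$ for $\rho_i>0$ and $a=a^*-t$ for $\rho_i<0$, part (c) follows. Part (d) is symmetric. ∎

## Appendix C. Proof of Theorem 4.2

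We first record the counterpart of Lemma 3.1 for KS with $\varepsilon_k=0$. Feasibility means $a,b\ge0$ and $\min(a,b)\le t_k$, so $r(z^k)\le t_k$. The last constraint is active only when $\min(a,b)=t_k$, and its gradient there is $(b-t_k,a-t_k)$. With $\rho^k:=\nabla_yg(x^k,y^k)\beta^k$, each index therefore satisfies one of
$$\begin{aligned}&\rho_i^k>0=\gamma_i^k,\quad a_i^k=t_k<b_i^k;\\&\gamma_i^k>0=\rho_i^k,\quad b_i^k=t_k<a_i^k;\\&\rho_i^k\le0,\quad\gamma_i^k\le0,\quad\rho_i^ka_i^k=\gamma_i^kb_i^k=0.\end{aligned}\tag{C.1}$$
If $z^k\to\bar z$, every limit of positive multiples of $(\beta^k,\gamma^k)$ thus satisfies (2.4) and (2.5).

Below we use the fact that the orthogonal projector onto the kernel of a $C^1$ matrix function of constant rank is $C^1$. The first lemma adapts the sign argument behind Stewart's bound on scaled projections [17].

**Lemma C.1.** In the setting of Lemma 3.1, if CRCQ holds at $\bar z$, then $\gamma$ satisfies (4.3).

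*Proof.* Suppose that $\xi$ violates (4.3), and let $I\subset\theta\cup\nu$ be its support. By CRCQ there are $\xi^k\to\xi$, supported in $I$, with $\nabla_yg(x^k,y^k)^\top\xi^k=0$. Thus $\sum_{i\in I}\xi_i^k\rho_i^k=0$. By Lemma 3.1(b), every term is positive for large $k$, a contradiction. ∎

The second lemma shows that unbounded multipliers force the error bound to move $x$ in a specific direction.

**Lemma C.2.** Let $t_k\downarrow0$ and $z^k\to\bar z$, and let $(\beta^k,\gamma^k)$ be $\varepsilon_k$-admissible at $z^k$. Assume that (B) and the requirements of Theorem 4.2(a) or (b) hold at $\bar z$. Suppose that $\nabla_y\mathcal L(z^k)^\top\beta^k+\nabla_yg(x^k,y^k)^\top\gamma^k$ is bounded and that
$$M_k:=\|(\beta^k,\gamma^k)\|\to\infty,\qquad(\beta^k,\gamma^k)/M_k\to(\beta,\gamma).$$
Then, along a subsequence, the points $\hat z^k$ supplied by the error bound at $z^k$ (for a suitable partition in case (b)) satisfy
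$$\lim_{k\to\infty}\ \langle v(\beta,\gamma),\hat x^k-x^k\rangle/t_k>0.\tag{C.2}$$
In particular, no such sequence exists if the error bound is uniform.

*Proof.* By Lemma 3.1(a) or (C.1), we have $0\ne(\beta,\gamma)\in\Lambda$. Lemma 2.1 shows that $\beta\in\mathcal B$, $\gamma\in\Gamma$ and $\rho_i\gamma_i=0$ for all $i$, and that $(\rho,\gamma)$ has entries of both signs. Write $v=v(\beta,\gamma)$ and define
$$h(z):=\beta^\top\mathcal L(z)+\gamma^\top g(x,y)-\rho^\top u=\beta^\top\mathcal L(z)-\sum_i(\rho_ia_i+\gamma_ib_i).$$
Then $\nabla h(\bar z)=(v,0,0)$. Whenever $\|\hat z^k-z^k\|=O(t_k)$, the mean value theorem gives
$$h(\hat z^k)-h(z^k)=\langle v,\hat x^k-x^k\rangle+o(t_k).\tag{C.3}$$

**Case $\mathcal R=\mathrm{LF}$ with $(EB)$.** Since $r(z^k)=O(t_k)$, we have $\|\hat z^k-z^k\|=O(t_k)$. If $\rho_i\ne0$, then $b_i^k/t_k\to\infty$ by Lemma 3.1(c). Hence $\hat b_i^k>0$, and complementarity gives $\hat a_i^k=0$. In the same way, $\gamma_i\ne0$ gives $\hat b_i^k=0$. Therefore $h(\hat z^k)=0$ for large $k$.

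On the other hand, $\mathcal L(z^k)=o(t_k)$ and Lemma 3.1(c),(d) give
$$h(z^k)=-t_k\sum_i(\rho_i^-+\gamma_i^-)+o(t_k).$$
The sum is positive, so (C.3) proves (C.2).

**Case $\mathcal R=\mathrm{LF}$ with $(EB_0)$ and CRCQ.** Lemma C.1 with $\xi=\gamma$ shows that $\gamma=0$. Hence $\rho$ has a negative entry. As $\hat u^k$ is not controlled, we replace $h$ by a function of $(x,y)$ alone.

Let $K:=\{i\in\theta\cup\nu\mid\rho_i=0\}$, which contains $\nu$. Let $w(x,y)$ be the orthogonal projection of $\beta$ onto $\ker\nabla_yg_K(x,y)$. It is $C^1$ near $(\bar x,\bar y)$, and $w(\bar x,\bar y)=\beta$. Put
$$h_0(x,y):=\langle\nabla_yf(x,y),w(x,y)\rangle .$$
For every $u$,
$$h_0(x,y)=\langle\mathcal L(x,y,u),w(x,y)\rangle-\sum_{i\notin K}u_i\,\nabla_yg_i(x,y)\,w(x,y).\tag{C.4}$$
Take $u=\bar u$ and differentiate. Since $\mathcal L(\bar z)=0$ and $\beta\in\mathcal B$, we obtain $\nabla h_0(\bar x,\bar y)=(v,0)$. By $(EB_0)$, formula (C.3) therefore holds for $h_0$.

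If $i\notin K$, then $i\in\eta$ or $\rho_i\ne0$. In both cases $b_i^k/t_k\to\infty$ and $a_i^k=O(t_k)$. So $g_i(\hat x^k,\hat y^k)<0$ and $\hat u_i^k=0$ for large $k$. Now (C.4) and Lemma 3.1(c) give
$$h_0(\hat x^k,\hat y^k)=0,\qquad h_0(x^k,y^k)=-t_k\sum_i\rho_i^-+o(t_k).$$
This proves (C.2).

**Case $\mathcal R=\mathrm{KS}$.** By (C.1), for large $k$ we have $a_i^k=t_k$ if $\rho_i>0$, and $a_i^k=0$ if $\rho_i<0$. The same relations hold between $b_i^k$ and $\gamma_i$. Hence
$$h(z^k)=-t_k\sum_i(\rho_i^++\gamma_i^+),$$
and the sum is positive.

Let $I$ consist of the $i\in\theta_0$ for which either $\gamma_i\ne0$, or $\gamma_i=\rho_i=0$ and $b_i^k\le t_k$. Along a subsequence, $I$ does not depend on $k$. Put $J:=\theta_0\setminus I$. Then $0\le b_i^k\le t_k$ on $I$ and $0\le a_i^k\le t_k$ on $J$.

So $(EB_b)$ supplies $\hat z^k$ within distance $O(t_k)$ of $z^k$, with $\hat b^k_I=0$ and $\hat a^k_J=0$. Since $\hat z^k\to\bar z$, also $\hat b^k_\nu=0$ and $\hat a^k_\eta=0$ for large $k$. By the definition of $\theta_0$ and the relations $\rho_i\gamma_i=0$, the support of $\gamma$ lies in $I\cup\nu$ and that of $\rho$ lies in $J\cup\eta$. Thus $h(\hat z^k)=0$, and (C.3) proves (C.2). ∎

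*Proof of Theorem 4.2.*

*Step 1: the points $z^k$.* In both cases $r(z^k)\to0$. Suppose that $\|u^k\|\to\infty$ along a subsequence on which $y^k\to\bar y$. Then $\bar y\in Y(\bar x)$. A limit $\xi$ of $u^k/\|u^k\|$ is nonzero, nonnegative and supported on the constraints active at $\bar y$, and it satisfies $\nabla_yg(\bar x,\bar y)^\top\xi=0$. This contradicts Slater's condition.

So $(z^k)$ is bounded. Its accumulation points lie in $\operatorname{gph}\mathcal D$, and by (4.2) they lie in $Z$.

*Step 2: the multipliers.* The approximate form of (2.1) and upper-level regularity give
$$\|\alpha^k\|=O\big(1+\|(\beta^k,\gamma^k)\|\big).$$
Indeed, otherwise a limit of $\alpha^k/\|\alpha^k\|$ would satisfy (2.3) and $\nabla G^\top\alpha=0$.

Suppose that $M_k:=\|(\beta^k,\gamma^k)\|\to\infty$ along a subsequence. We may assume that $z^k\to\bar z\in Z$ and $(\alpha^k,\beta^k,\gamma^k)/M_k\to(\alpha,\beta,\gamma)$. The approximate form of (2.2) shows that Lemma C.2 applies and that $(\beta,\gamma)\in\Lambda$. Moreover, $\alpha$ satisfies (2.3), and the approximate form of (2.1) gives
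$$-v(\beta,\gamma)=\nabla G^\top\alpha\in V\cap N.$$
Since $\hat x^k-x^k\in T$, it follows that $\langle v(\beta,\gamma),\hat x^k-x^k\rangle\le0$. This contradicts (C.2). So the multipliers are bounded.

*Step 3: the limit.* Every accumulation point satisfies (2.1)–(2.3) by continuity. In case (a), condition (2.4) follows from Lemma 3.1(a) with $M_k=1$, and under CRCQ condition (4.3) follows from Lemma C.1. In case (b), conditions (2.4) and (2.5) follow from (C.1). ∎
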